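# The Price of Untuned Learning Rates in Stochastic Approximation with Markovian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many samples contractive stochastic approximation needs when its learning rate is fixed without knowing the mixing time $\tau$ of the noise. A tuned learning rate needs $\Theta(\tau)$ samples. We show that the best guarantee for an untuned one is
$$\tau\exp\Big((1+o(1))\sqrt{8\ln K\,\ln\tau}\Big),\qquad K=\frac{L-\kappa}{1-\kappa},$$
where $\kappa$ is the contraction factor and $L>1$ is the Lipschitz constant of the sampled operator. The lower bound applies to every deterministic vanishing learning rate, for infinitely many $\tau$, and uses a two-state chain in dimension two. It is attained by the learning rate $\exp(\sqrt{2\ln K\ln t})/t$, whereas polynomial, harmonic, and log-damped harmonic learning rates all lose a power of $\tau$. The same learning rate is optimal when the confidence level is unknown, and we find that price exactly as well. An application shows that the obstruction occurs in off-policy linear temporal difference learning.

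## 1. Introduction

Many algorithms in reinforcement learning (RL) are instances of the stochastic approximation recursion
$$w_{t+1}=w_t+\alpha_t\big(H(w_t,Y_{t+1})-w_t\big),\tag{SA}$$
where $\{Y_t\}$ is a Markov chain and the stationary mean of $H(\cdot,y)$ is a contraction. Finite-time analyses often require the learning rate $\alpha_t$ to be small relative to the mixing time from the first step (Srikant and Ying, 2019; Chen et al., 2024). The mixing time, however, is rarely known.

Qian et al. (2026) need no such tuning. They prove almost sure rates for $\alpha_t=C_\alpha/(t+3)^\nu$ and a maximal concentration bound for $\alpha_t=C_\alpha/((t+3)\ln^\omega(t+3))$. Neither schedule depends on the mixing time $\tau$ or on the failure probability $\delta$. Mixing enters their bound on the Markovian bias linearly, but its effect on their final constants is not quantified. They also leave open how far their dependence on $\ln(1/\delta)$ can be reduced.

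One might hope that a sharper analysis, or a better schedule, gives the sample complexity $O(\tau\ln(1/\delta))$ of a tuned schedule. We show that this is impossible and determine how close one can get.

| Learning rate $\alpha_t$ | Uses $\tau$ | Worst-case sample complexity | Result |
|---|---|---|---|
| $1/(t+C\tau)$ | ✓ | $\Theta(\tau)$ | Proposition 1 |
| $C_\alpha/(t+3)^{\nu}$, $\nu<1$ | | $\tau^{1/\nu+o(1)}$ | Corollary 6 |
| $C_\alpha/(t+3)$ | | $\tau^{K+o(1)}$ | Corollary 6 |
| $C_\alpha/((t+3)\ln^\omega(t+3))$ | | $\tau^{K^{1/(1-\omega)}+o(1)}$ | Corollary 6 |
| Best possible | | $\tau\exp((1+o(1))\sqrt{8\ln K\ln\tau})$ | Corollary 5 |

*Table 1: Dependence on the mixing time at fixed accuracy and confidence. In the last row, the upper bound holds for all $\tau$ and the lower bound for infinitely many.*

**Contributions.** **(1)** We prove a superlinear lower bound in $\tau$ for all deterministic schedules, monotone or not. It also applies to every weighted average of the iterates. **(2)** We give a schedule that matches this bound, including the constant in the exponent. **(3)** We show that the price of not knowing $\delta$ is $\exp((1+o(1))\sqrt{2\ln K\ln\ln(1/\delta)})$, attained by the same schedule. We also find the exact exponent of $\tau$ for each schedule of Qian et al. (2026), and we construct an eight-state off-policy problem on which no untuned schedule is linear in $\tau$.

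**Technical Innovation.** We describe the mechanism informally. Let $\Lambda_t=\sum_{s<t}\alpha_s$ be the elapsed ODE time. While $\alpha_t\tau$ is large, the iterate can align with the expanding direction of the current sample before the chain moves. The error then grows at rate $L-1$ in ODE time. This lasts until a time $n$ with $n\approx\tau\Lambda_n$, long after the chain has mixed. Undoing the growth at rate $1-\kappa$ takes until $\Lambda_t\approx K\Lambda_n$.

If $\Lambda$ grows quickly, the first phase is long. If it grows slowly, the second phase is long. Our main step converts this conflict into a recursion over an increasing sequence of mixing times (Lemma 10). The recursion needs no regularity of the schedule and yields the sharp constant.

**Notations.** We write $\Delta_t\doteq\|w_t-w_*\|$, $u\doteq\ln(e/\delta)$, and
$$\Phi_A(x)\doteq\big\lfloor x\exp(A\sqrt{\ln x})\big\rfloor .$$
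The parameters $d\ge2$, $\kappa\in(0,1)$, and $L>1$ are fixed, and $k\doteq\ln K>0$. Constants and $o(1)$ terms may depend on them.

## 2. Main Results

**Assumption 2.1.** The chain $\{Y_t\}$ has an arbitrary initial law, a kernel $P$, and a stationary distribution $d_{\mathcal Y}$. For an integer $\tau\ge1$, we have $\sup_y\|P^\tau(y,\cdot)-d_{\mathcal Y}\|_{\rm TV}\le1/4$.

**Assumption 2.2.** The map $h(w)\doteq\mathbb E_{y\sim d_{\mathcal Y}}[H(w,y)]$ is a $\kappa$-contraction for some norm $\|\cdot\|$ on $\mathbb R^d$. Its fixed point is $w_*$.

**Assumption 2.3.** Each $H(\cdot,y)$ is $L$-Lipschitz in that norm. Moreover, $\sup_y\|H(w_*,y)-w_*\|\le1$ and $\|w_0-w_*\|\le1$.

These are the assumptions of Qian et al. (2026) with the constants named. Uniform geometric mixing is equivalent to the existence of $\tau$, and the two bounds by $1$ follow by rescaling the norm. Let $\mathcal C(\tau)$ be the class of instances satisfying the three assumptions.

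**Assumption LR.** The schedule $\alpha=\{\alpha_t\}$ is deterministic and nonnegative, with $\alpha_t\to0$ and $\Lambda_t\to\infty$.

All schedules below satisfy Assumption LR. Both limits are necessary for convergence on the whole class: the first because of additive noise, and the second to forget $w_0$. Steps may exceed one. They may also be zero, so data dropping is covered.

For $\varepsilon,\delta\in(0,1)$, define the sample complexity
$$N_\alpha(\tau,\varepsilon,\delta)\doteq\inf\Big\{n:\ \Pr\Big(\sup_{t\ge n}\Delta_t\le\varepsilon\Big)\ge1-\delta\ \text{ for every instance in }\mathcal C(\tau)\Big\}.$$
We first record the tuned benchmark.

**Proposition 1 (Tuned Learning Rates).** Every schedule has $N_\alpha\ge\tau\log_2(1/\delta)$. For every $\varepsilon$ there are $C',C''$, independent of $\tau$ and $\delta$, such that $\alpha_t=1/(t+C'\tau u)$ has $N_\alpha\le C''\tau u$.

Section B.1 gives the proof. From now on the schedule is chosen before $\tau$, $\varepsilon$, and $\delta$.

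**Theorem 2 (Unknown Mixing Time).** Let $0<A<\sqrt{8k}$. There are symmetric $2\times2$ matrices $Q_+,Q_-$ and a unit vector $w_0$ with the following property. Let $H(w,y)=Q_yw$, and let $\{Y_t\}$ start at $+$ and change sign with probability $1/(2\tau)$ at each step. This instance lies in $\mathcal C(\tau)$ for the Euclidean norm.

For every schedule and every $p\in(0,1)$, there are $c_0>0$ and infinitely many $\tau$ such that, with probability at least $1-p$,
$$\Delta_t\ge\max\{1,\ c_0e^{c_0\Lambda_t}\}\qquad\text{for all }t\le\Phi_A(\tau),$$
and every convex combination of $w_0,\dots,w_{\Phi_A(\tau)}$ is at distance at least $1/\sqrt2$ from $w_*$.

Section 5 gives the proof. For $d>2$, the matrices are padded with zeros. The instance is stochastic gradient descent on a strongly convex quadratic with two indefinite components. The last assertion shows that neither iterate averaging nor a stopping rule avoids the bound.

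**Theorem 3 (Unknown Confidence).** Fix $\tau$, $\varepsilon$, and $A>0$. If $N_\alpha(\tau,\varepsilon,\delta)\le\Phi_A(u)$ for all sufficiently small $\delta$, then
$$\frac{2k}{A}\le\liminf_{t\to\infty}\frac{\ln\Lambda_t}{\sqrt{\ln t}}\le\limsup_{t\to\infty}\frac{\ln\Lambda_t}{\sqrt{\ln t}}\le A .$$
In particular, $A\ge\sqrt{2k}$.

The proof, in Section B.2, uses only i.i.d. noise. To match both lower bounds, we use
$$\alpha_t=\min\Big\{1,\ \frac{\exp\big(c\sqrt{\ln(t+3)}\big)}{t+3}\Big\},\qquad c>0.\tag{LR$_c$}$$

**Theorem 4 (Upper Bounds).** Use (LR$_c$) and let $M\doteq\tau u/\varepsilon^2$. As $M\to\infty$,

1. $N_\alpha\le M\exp\big((c+2k/c+o(1))\sqrt{\ln M}\big)$, uniformly in $(\tau,\varepsilon,\delta)$;
2. $N_\alpha\le M\exp\big((\max\{c,2k/c\}+o(1))\sqrt{\ln M}\big)$ if $\tau$ is fixed.

Section 5 gives the proof. The choice $c=1$ uses no problem parameter and already achieves $M^{1+o(1)}$. The choice $c=\sqrt{2k}$ minimizes both exponents.

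**Corollary 5 (Exact Prices).** With the other two arguments of $N_\alpha$ fixed,
$$\min_\alpha\limsup_{\tau\to\infty}\frac{\ln(N_\alpha/\tau)}{\sqrt{\ln\tau}}=\sqrt{8\ln K},\qquad\min_\alpha\limsup_{\delta\to0}\frac{\ln(N_\alpha/u)}{\sqrt{\ln u}}=\sqrt{2\ln K}.$$
Both minima are attained by (LR$_c$) with $c=\sqrt{2\ln K}$. Every schedule attaining the second minimum satisfies $\ln\Lambda_t\sim\sqrt{2\ln K\ln t}$.

*Proof.* Theorem 2 with $p<1-\delta$ gives $N_\alpha>\Phi_A(\tau)$ for infinitely many $\tau$ whenever $A<\sqrt{8k}$. Theorem 3 gives the second lower bound and, on letting $A\downarrow\sqrt{2k}$, the last assertion. Theorem 4 gives both upper bounds. ∎

**Corollary 6 (Standard Learning Rates).** Fix $\varepsilon$, $\delta$, and any $C_\alpha>0$. Then
$$\lim_{\tau\to\infty}\frac{\ln N_\alpha}{\ln\tau}=\begin{cases}1/\nu&\text{if }\alpha_t=C_\alpha/(t+3)^\nu,\ \nu\in(0,1),\\ K^{1/(1-\omega)}&\text{if }\alpha_t=C_\alpha/((t+3)\ln^\omega(t+3)),\ \omega\in[0,1).\end{cases}$$

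Section B.3 gives the proof. For $\kappa=0.9$ and $L=1.8$, the harmonic schedule needs $\tau^{9+o(1)}$ samples, and the log-damped schedule with $\omega=1/2$ needs $\tau^{81+o(1)}$. Thus no refinement of the constants in Qian et al. (2026), and no choice of $C_\alpha$, makes their sample complexity linear in $\tau$.

**Scope.** The lower bounds concern (SA) with a deterministic schedule. They do not cover projections, restarts, or learning rates computed from the data. We do not optimize the dependence of the $o(1)$ terms on $d$, $\kappa$, and $L$.

## 3. Reinforcement Learning Applications

**Tabular methods.** Qian et al. (2026, Section 3) verify the assumptions for asynchronous $Q$-learning and tabular off-policy temporal difference learning (TD). Theorem 4 therefore applies to both, with a learning rate that uses neither visit counts nor the mixing time. We claim no superlinear lower bound for these two algorithms.

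**Off-policy linear TD.** With features $\phi$, discount factor $\gamma$, and importance ratios $\rho_t$, the update is
$$w_{t+1}=w_t+\alpha_t\rho_t\big(R_{t+1}+\gamma\phi(S_{t+1})^\top w_t-\phi(S_t)^\top w_t\big)\phi(S_t).$$
The following problem couples two copies of the "$w\to2w$" construction of Tsitsiklis and Van Roy (1996). Let $e_1,e_2$ be the standard basis of $\mathbb R^2$ and let $\mathcal X=\{e_1,2e_1,e_2,2e_2\}$.

- A state is a pair $(z,x)\in\{1,2\}\times\mathcal X$, with feature $\phi(z,x)=x$.
- An action is an element of $\mathcal X$ and becomes the next value of $x$. Independently, $z$ changes with probability $1/(2\tau)$, where $\tau\ge2$.
- The behavior policy and the initial state are uniform. Rewards are zero, $\gamma=0.99$, and $w_0=(1,1)/\sqrt2$.
- If $x\in\{e_z,2e_z\}$, the target policy picks $2e_z$ with probability $0.9$ and $e_{3-z}$ with probability $0.1$. In the other states it picks $e_{3-z}$.

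**Theorem 7.** This problem satisfies Assumptions 2.1–2.3 with $w_*=0$ and with $\kappa,L$ independent of $\tau$. For every schedule with $\sup_t\alpha_t\le1/32$ and every $p\in(0,1)$, there are $c_0>0$ and infinitely many $\tau$ such that, with probability at least $1-p$,
$$\|w_t-w_*\|_2\ge c_0e^{c_0\Lambda_t}\qquad\text{for all }t\le\tau e^{\sqrt{\ln\tau}}.$$

Section B.4 gives the proof. The mean dynamics are stable and identical for all $\tau$, and a tuned schedule needs only $O(\tau)$ samples. With an untuned one, the error after $e^{\sqrt{\ln\tau}}$ mixing times can be arbitrarily large.

## 4. Related Works

**Almost Sure Rates and Concentration.** Liu et al. (2026) give further almost sure rates in the setting of Qian et al. (2026). Such rates describe a fixed instance as $t\to\infty$ and do not measure the transient studied here.

The closest lower bound is due to Chen et al. (2025). For schedules $\alpha/(t+t_0)^\nu$ and multiplicative noise, they rule out sub-Gaussian tails in general, and even Weibull tails when $\nu<1$. The run of expanding samples in our proof of Theorem 3 follows their idea. Agrawal et al. (2026) extend the upper bounds to finite-state Markovian noise, with an offset $t_0$ that depends on the solution of a Poisson equation. With harmonic steps and expansive samples, their bound needs a power of $\ln(1/\delta)$ larger than one. Chandak (2026) obtains sub-Gaussian tails for martingale noise by letting $t_0$ grow with $\ln(1/\delta)$, as we do in Proposition 1. Corollary 5 optimizes over all schedules, and the optimum lies outside the family studied in these works.

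**Dependence on the Mixing Time.** Lower bounds linear in $\tau$ appear in Nagaraj et al. (2020) and Sarkar et al. (2026). Dorfman and Levy (2022) adapt to an unknown mixing time up to logarithmic factors, using bounded gradients, multilevel Monte Carlo, and AdaGrad. Li et al. (2026) analyze unprojected on-policy TD with a schedule that does not use the mixing time, and their bound contains a factor exponential in it. We know of no earlier superlinear lower bound in $\tau$ that covers all schedules.

**Stochastic Approximation and Switched Systems.** The stability of a randomly switched linear ODE is known to depend on the switching rate (Benaïm et al., 2014; Lawley et al., 2014). Our instance uses this effect, with effective switching rate of order $1/(\tau\alpha_t)$. Our upper bound freezes the iterate on blocks of ODE time, as in Qian et al. (2026). The blocks have constant length, as in lock-in estimates (Borkar, 2002). Lemma 11 is a Hoeffding inequality of a known type (Paulin, 2015), proved here in the form we need.

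## 5. Proofs of Theorem 2 and Theorem 4

Sections 5.1–5.3 prove the lower bound, and Sections 5.4–5.5 prove the upper bounds.

### 5.1 A Two-State Instance

Let $0<r\le\kappa/L$, and take unit vectors $v_+,v_-\in\mathbb R^2$ with $\langle v_+,v_-\rangle=r$. Set
$$g\doteq\frac{2(L-\kappa)}{1-r},\qquad L'\doteq L-g,\qquad Q_y\doteq L'I+g\,v_yv_y^\top,\qquad w_0\doteq v_+.$$
The eigenvalues of $Q_y$ are $L$ and $L'$. Since $g\le2L$, we have $\|Q_y\|_2=L$. The eigenvalues of $(Q_++Q_-)/2$ are $\kappa$ and $\kappa-gr\ge-\kappa$. After $\tau$ steps, the chain is within $\frac12(1-1/\tau)^\tau\le\frac14$ of the uniform law. Hence the instance lies in $\mathcal C(\tau)$, with $w_*=0$.

Let $J_n$ count the sign changes in the first $n$ transitions. Then $J_n/n$ is a nonnegative backward martingale with mean $1/(2\tau)$. By Doob's inequality, the event
$$\mathcal E\doteq\{J_n\le n/(2p\tau)\text{ for all }n\ge1\}$$
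has probability at least $1-p$. On $\mathcal E$, no sign change occurs before time $2p\tau$. Define $V_t\doteq\max_y\langle v_y,w_t\rangle\le\Delta_t$.

**Lemma 8.** For every $K'\in(1,K)$, one can choose $r$ and $a,b>0$ with $1+a/b>K'$ such that the following holds. For every schedule and every $p$, there are $B_0,C_0>0$ such that, for all large $\tau$, on $\mathcal E$ we have $\min_y\langle v_y,w_t\rangle\ge rV_t>0$ for all $t$, and
$$\ln V_t\ge a\Lambda_n-\frac{B_0n}{\tau}-b(\Lambda_t-\Lambda_n)-C_0\qquad\text{for all }0\le n\le t.\tag{1}$$

Section A.1 gives the proof. The first three terms of (1) are the growth up to time $n$, the loss from switching, and the decay after time $n$.

### 5.2 Growth and Recovery Times

Given $a,b,B_0>0$ and $1<K'<1+a/b$, define
$$\theta\doteq\frac{a-b(K'-1)}2,\qquad B\doteq\frac{B_0}\theta,\qquad n(\tau)\doteq\min\{n:\Lambda_n+1\le Bn/\tau\}.$$
Since $\Lambda_n=o(n)$, the time $n(\tau)$ is finite. Also $n(\tau)\ge\tau/B$. The next two lemmas are deterministic.

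**Lemma 9.** Let $\tau\ge B$, and let a positive sequence $\{V_t\}$ satisfy (1). Whenever $\Lambda_t\le K'\Lambda_{n(\tau)}$,
$$\ln V_t\ge\theta\Lambda_t/K'-C_0-2\theta .$$

**Lemma 10.** If $0<A<\sqrt{8\ln K'}$, then $\Lambda_{\Phi_A(\tau)}\le K'\Lambda_{n(\tau)}$ for infinitely many $\tau$.

Sections A.2 and A.3 give the proofs.

### 5.3 Lower Bound (Proof of Theorem 2)

Choose $K'\in(1,K)$ with $A<\sqrt{8\ln K'}$, and take the instance of Lemma 8. By Lemmas 9 and 10, for infinitely many $\tau$, on $\mathcal E$,
$$\ln V_t\ge\theta\Lambda_t/K'-C_0-2\theta\qquad\text{for all }t\le\Phi_A(\tau).$$
This gives $\Delta_t\ge c_0e^{c_0\Lambda_t}$. It also gives $V_t\ge1$ for $t_1\le t\le\Phi_A(\tau)$, where $t_1$ does not depend on $\tau$. For $t\le t_1<2p\tau$, no sign change has occurred, so $V_t=\prod_{s<t}(1+\alpha_s(L-1))\ge1$.

Consequently, $\langle v_++v_-,w_t\rangle\ge1+r$ for all $t\le\Phi_A(\tau)$. This inequality passes to convex combinations. Since $\|v_++v_-\|_2=\sqrt{2(1+r)}$, every such combination has norm at least $1/\sqrt2$. ∎

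### 5.4 Skeleton Iterates and Noise Bounds

Here the schedule is non-increasing. Let $\mathcal F_t\doteq\sigma(Y_0,\dots,Y_t)$ and $\ell_t\doteq\ln(e+\Lambda_t)$.

**Lemma 11.** Let $s_0<s_1$ satisfy $\Lambda_{s_1}-\Lambda_{s_0}\le1$ and $\tau\alpha_{s_0}\le1$. Let $F:\mathcal Y\to\mathbb R^d$ be an $\mathcal F_{s_0}$-measurable function with $\|F\|\le1$ and mean zero under $d_{\mathcal Y}$. Set
$$\zeta\doteq\max_{s_0\le t\le s_1}\Big\|\sum_{s=s_0}^{t-1}\alpha_sF(Y_{s+1})\Big\|.$$
Then $\Pr\big(\zeta^2>2^{12}\tau\alpha_{s_0}(d+x)\mid\mathcal F_{s_0}\big)\le e^{-x}$ for all $x\ge0$.

**Lemma 12.** Let $0<\eta<1-\kappa$ and $\mu\doteq1-\kappa-\eta$. There is $C=C(d,\kappa,L,\eta)$ with the following property. If $\sup_{t\ge n}\tau\alpha_t\ell_t\le1/C$, then with probability at least $1-\delta$, for all $t\ge n$,
$$\Delta_t\le C\Delta_n\Gamma_{n,t}+C\max_{n\le s\le t}\sqrt{\tau\alpha_s(u+\ell_s)}\;\Gamma_{s,t},\tag{2}$$
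where $\Gamma_{s,t}\doteq\exp\big(C\tau u\alpha_s-\mu(\Lambda_t-\Lambda_s)\big)$. Moreover, on every sample path,
$$\Delta_n\le\frac{L}{L-1}\exp\Big(2\sum_{s\ge0}(\alpha_s-1)^+\Big)\,e^{(L-1)\Lambda_n}.\tag{3}$$

Sections A.4 and A.5 give the proofs. The condition on $n$ does not involve $\delta$. This is why an unknown confidence level costs less than an unknown mixing time.

### 5.5 Upper Bounds (Proof of Theorem 4)

The schedule (LR$_c$) is non-increasing. Also, $(t+3)\alpha_t$ is non-decreasing, so $\alpha_{2s}\ge\alpha_s/2$. Integral comparison gives $\Lambda_t\sim\frac2c\sqrt{\ln t}\,e^{c\sqrt{\ln t}}$. With $t(x)\doteq\lceil e^{x^2}\rceil$, it follows that for fixed $\beta>0$,
$$\Lambda_{t(x+\beta)}/\Lambda_{t(x)}\to e^{c\beta}\qquad(x\to\infty).\tag{4}$$

Fix $\xi>0$ and let $K''\doteq Ke^{c\xi/2}$. Since $(1-\kappa)(K-1)=L-1$, we can choose $\eta$ so small that
$$\mu(K''-1)\ge L-1+2\eta,\qquad\eta\le\mu/4.\tag{5}$$

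Let $z\doteq\sqrt{\ln M}$ and $n'\doteq t(z+c/2+\xi)$. Writing $x=\sqrt{\ln(s+3)}$, we have $\alpha_s\ell_s=O(xe^{-(x-c/2)^2})$. Hence
$$\sup_{s\ge n'}M\alpha_s\ell_s=O(ze^{-2\xi z})\to0.\tag{6}$$
Since $\tau(u+\ell_s)\le2\varepsilon^2M\ell_s$, the terms of the maximum in (2) with $s\ge n'$ are $o(\varepsilon)$. For large $M$, we also have
$$\Lambda_s\ge s\alpha_s\ge\tfrac12e^{cz}\quad(s\ge M),\qquad\varepsilon\ge e^{-z^2/2}.\tag{7}$$

**Part 1.** By (6), Lemma 12 applies with $n=n'$. Let $N\doteq t(z+c/2+k/c+2\xi)$. By (4), $\Lambda_t\ge K''\Lambda_n$ for all $t\ge N$ when $M$ is large. By (3), (5), and (6), the first term of (2) is then $O(e^{-2\eta\Lambda_n})$, which is $o(\varepsilon)$ by (7). So $N_\alpha\le N$ for large $M$, and
$$\ln N=\ln M+(c+2k/c+4\xi)z+O(1).$$

**Part 2.** Since $\tau$ is fixed and $\alpha_t\ell_t\to0$, Lemma 12 applies with $n=t(z+\xi)$. Let $N\doteq t(z+\max\{c/2,k/c\}+2\xi)$ and $t\ge N$. For large $M$, we have $\Lambda_t\ge K''\Lambda_n$ and $t\ge2n'$. Because $n/(\tau u)\to\infty$, we also have $C\tau u\alpha_s\le\eta s\alpha_s$ for all $s\ge n$.

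The first term of (2) is therefore $O(e^{-\eta\Lambda_n})=o(\varepsilon)$. For $n\le s<n'$, we have $\Lambda_t-\Lambda_s\ge s\alpha_{2s}\ge s\alpha_s/2$. The corresponding term of the maximum is at most $\sqrt{1+s\alpha_s}\,e^{-\mu s\alpha_s/4}$, which is $o(\varepsilon)$ by (7). So $N_\alpha\le N$ for large $M$, and
$$\ln N=\ln M+(\max\{c,2k/c\}+4\xi)z+O(1).$$
Both parts follow because $\xi$ is arbitrary. ∎

## 6. Conclusion

For contractive stochastic approximation with expansive samples, no deterministic schedule adapts to the mixing time or to the confidence level at polylogarithmic cost. The cost is nevertheless smaller than every power, and a single schedule between the harmonic and polynomial families achieves the best exponent for both. It remains open which data-dependent learning rates remove this cost in an arbitrary norm without projections or restarts.

## Appendix A. Proofs in Section 5

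### A.1 Proof of Lemma 8

Take $0<a<L-1$ and
$$b>1-\frac{L+L'}2=1-L+\frac{L-\kappa}{1-r}.$$
The right side tends to $1-\kappa$ as $r\to0$, so we can arrange $1+a/b>K'$. Since $\alpha_t\to0$, there is $t_0$ such that, for $t\ge t_0$,
$$\alpha_t(1-L')<1,\qquad1+\alpha_t(L-1)\ge e^{a\alpha_t},\qquad(1+\alpha_t(L-1))(1+\alpha_t(L'-1))\ge e^{-2b\alpha_t}.$$

Let $2p\tau>t_0$ and work on $\mathcal E$. Put $x_t^y\doteq\langle v_y,w_t\rangle$. If $Y_{t+1}=y$, then
$$x^y_{t+1}=(1+\alpha_t(L-1))\,x^y_t,\qquad x^{-y}_{t+1}=(1+\alpha_t(L'-1))\,x^{-y}_t+\alpha_tgr\,x^y_t.\tag{8}$$
For $t\le t_0$, we have $w_t=\prod_{s<t}(1+\alpha_s(L-1))\,v_+$, so $x_t^-/x_t^+=r$. For $t\ge t_0$, (8) and $L'+g=L$ show that $x^{-y}_{t+1}/x^y_{t+1}$ is a convex combination of $x^{-y}_t/x^y_t$ and $r$. By induction, both coordinates stay positive and their ratio stays in $[r,1/r]$. This proves the first assertion.

The active coordinate $x_t^{Y_t}$ gains a factor $1+\alpha_t(L-1)$ at each step and loses at most a factor $1/r$ at each sign change. Hence
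$$\ln V_n\ge a(\Lambda_n-\Lambda_{t_0})-J_n\ln(1/r).$$
By (8), $x^+_{t+1}x^-_{t+1}\ge e^{-2b\alpha_t}x_t^+x_t^-$ for $t\ge t_0$. The same holds for $t<t_0$, when neither coordinate decreases. So, for $t\ge n$,
$$V_t\ge\sqrt{x_t^+x_t^-}\ge e^{-b(\Lambda_t-\Lambda_n)}\sqrt r\,V_n .$$
This is (1) with $B_0=\ln(1/r)/(2p)$ and $C_0=a\Lambda_{t_0}+\frac12\ln(1/r)$. ∎

### A.2 Proof of Lemma 9

For $n<n(\tau)$, we have $Bn/\tau<\Lambda_n+1$. Since $B/\tau\le1$, it follows that $B_0n/\tau\le\theta(\Lambda_n+2)$ for all $n\le n(\tau)$. Take $n=\min\{t,n(\tau)\}$ in (1). Then $\Lambda_t\le K'\Lambda_n$, so
$$\ln V_t+C_0+2\theta\ge\big(a-\theta-b(K'-1)\big)\Lambda_n=\theta\Lambda_n\ge\theta\Lambda_t/K'.\qquad∎$$

### A.3 Proof of Lemma 10

Suppose that $\Lambda_{\Phi_A(\tau)}>K'\Lambda_{n(\tau)}$ for all $\tau\ge\tau_0$. Enlarge $\tau_0\ge2$ so that $\Lambda_{n(\tau_0)}>0$. Define recursively
$$\sigma_j\doteq\Lambda_{n(\tau_j)},\qquad N_j\doteq\Phi_A(\tau_j),\qquad\tau_{j+1}\doteq\lceil BN_j/\sigma_j\rceil .$$

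We show by induction that $\tau_{j+1}>\tau_j$ and $\sigma_{j+1}>K'\sigma_j$. Since $\Lambda_{N_j}>\sigma_j$, we have $N_j>n(\tau_j)$. The definition of $n(\tau_j)$ then gives $BN_j/\sigma_j>\tau_j$. Thus
$$\tau_j<\tau_{j+1}\le2BN_j/\sigma_j.$$
For $s<n(\tau_j)$, we have $\Lambda_s+1>Bs/\tau_j\ge Bs/\tau_{j+1}$. For $n(\tau_j)\le s\le N_j$, we have $\Lambda_s+1>\sigma_j\ge Bs/\tau_{j+1}$. Hence $n(\tau_{j+1})>N_j$, and $\sigma_{j+1}\ge\Lambda_{N_j}>K'\sigma_j$.

Let $k'\doteq\ln K'$ and $x_j\doteq\sqrt{\ln\tau_j}$. Since $\sigma_j\ge\sigma_0e^{jk'}$, the upper bound on $\tau_{j+1}$ gives
$$x_{j+1}^2\le x_j^2+Ax_j-jk'+C,\qquad C\doteq\ln(2B/\sigma_0).$$
Therefore
$$0<x_{j+1}-x_j\le\frac{x_{j+1}^2-x_j^2}{2x_j}\le\frac A2-\frac{jk'-C}{2x_j}.\tag{9}$$
Let $\lambda\doteq\limsup_jx_j/j$. By (9), $k'/A\le\lambda\le A/2$, so $\lambda$ is positive and finite. Using (9) again,
$$\lambda\le\limsup_j\,(x_{j+1}-x_j)\le\frac A2-\frac{k'}{2\lambda}.$$
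Thus $A\ge2\lambda+k'/\lambda\ge\sqrt{8k'}$, a contradiction. ∎

### A.4 Proof of Lemma 11

Condition on $\mathcal F_{s_0}$ and write $\alpha=\alpha_{s_0}$. First consider a real function $f$ with $|f|\le1$ and stationary mean zero. Assumption 2.1 and submultiplicativity of the Dobrushin coefficient give $\sup_y\|P^j(y,\cdot)-d_{\mathcal Y}\|_{\rm TV}\le2^{-\lfloor j/\tau\rfloor}$. Hence $\sum_{j\ge1}\sup_y|P^jf(y)|\le4\tau$.

Let $\beta_s=\alpha_s\mathbf 1_{s<s_1}$, and define
$$U_t=\sum_{s=s_0}^{t-1}\beta_sf(Y_{s+1}),\qquad\hat U_t=\mathbb E[U_{s_1}\mid\mathcal F_t].$$
Then $|\hat U_t-U_t|\le4\tau\beta_t$. At the times $r_i=s_0+i\tau$, the martingale $\hat U$ satisfies $|\hat U_{r_{i+1}}-\hat U_{r_i}|\le9\tau\beta_{r_i}$. By monotonicity,
$$\sum_i(\tau\beta_{r_i})^2\le\tau\alpha\sum_i\tau\beta_{r_i}\le\tau\alpha(\tau\alpha+1)\le2\tau\alpha.$$
The maximal Azuma–Hoeffding inequality gives $\max_i(\hat U_{r_i}-\hat U_{s_0})\le18\sqrt{\tau\alpha x}$ with probability at least $1-e^{-x}$. For $r_i\le t<r_{i+1}$, we have $U_t\le\hat U_{r_i}-\hat U_{s_0}+9\tau\alpha$. So, on the same event, $\max_tU_t\le(18\sqrt x+9)\sqrt{\tau\alpha}$.

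The dual unit sphere has a $\frac12$-net of at most $5^d$ functionals $\varphi$, and $\|w\|\le2\max_\varphi\varphi(w)$. Apply the scalar bound to each $f=\varphi\circ F$, with $x+d\ln5$ in place of $x$. With probability at least $1-e^{-x}$,
$$\zeta\le\big(36\sqrt{x+d\ln5}+18\big)\sqrt{\tau\alpha}\le64\sqrt{\tau\alpha(d+x)}.\qquad∎$$

### A.5 Proof of Lemma 12

From $\Delta_{t+1}\le|1-\alpha_t|\Delta_t+\alpha_t(L\Delta_t+1)$, we get
$$\Delta_{t+1}+\tfrac1{L-1}\le\big(1+\alpha_t(L-1)+2(\alpha_t-1)^+\big)\big(\Delta_t+\tfrac1{L-1}\big),$$
which proves (3). Below, $C_1,C_2,C_3$ depend only on $d,\kappa,L,\eta$.

**Step 1: One block.** Let $T\doteq\eta/(32(L+1))$. Set $t_0\doteq n$ and $t_{m+1}\doteq\min\{t:\Lambda_t-\Lambda_{t_m}\ge T\}$. For $C\ge1/T$, each block has ODE length in $[T,2T]$.

Fix $m$, and write $\bar w=w_{t_m}$, $\bar\Delta=\Delta_{t_m}$, and $G(w,y)=H(w,y)-w$. For $t\in[t_m,t_{m+1}]$ and $\sigma=\Lambda_t-\Lambda_{t_m}$,
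$$w_t=\bar w+\sigma(h(\bar w)-\bar w)+\sum_{s=t_m}^{t-1}\alpha_s\big(H(\bar w,Y_{s+1})-h(\bar w)\big)+\sum_{s=t_m}^{t-1}\alpha_s\big(G(w_s,Y_{s+1})-G(\bar w,Y_{s+1})\big).$$
The function $F=(H(\bar w,\cdot)-h(\bar w))/(1+2L\bar\Delta)$ satisfies the conditions of Lemma 11. Let $\zeta_m$ be the corresponding maximum. The first sum then has norm at most $Z\doteq(1+2L\bar\Delta)\zeta_m$.

Let $R$ be the maximum of $\|w_t-\bar w\|$ over the block. Then $R\le4T\bar\Delta+Z+2T(L+1)R$, so $R\le8T\bar\Delta+2Z$. By contraction,
$$\Delta_t\le(1-(1-\kappa)\sigma)\bar\Delta+Z+(L+1)\sigma R\le e^{-(\mu+3\eta/4)\sigma+4L\zeta_m}\bar\Delta+2\zeta_m.\tag{10}$$

**Step 2: One noise budget for all blocks.** Define
$$X_m\doteq\Big(\frac{\zeta_m^2}{2^{12}\tau\alpha_{t_m}}-d-2\ln(m+2)\Big)^+.$$
Lemma 11 gives $\Pr(X_m>x\mid\mathcal F_{t_m})\le e^{-x}(m+2)^{-2}$, and hence $\mathbb E[e^{X_m/2}\mid\mathcal F_{t_m}]\le1+(m+2)^{-2}$. Therefore $\mathbb E\exp(\frac12\sum_mX_m)\le e$. By Markov's inequality, $\sum_mX_m\le2u$ with probability at least $1-\delta$. We work on this event.

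Since $mT\le\Lambda_{t_m}$, we have $\zeta_m^2\le C_1\tau\alpha_{t_m}(\ell_{t_m}+X_m)$. If $C$ is large enough, the hypothesis on $n$ gives
$$4L\zeta_m\le\frac{\eta T}4+\frac{16L^2\zeta_m^2}{\eta T}\le\frac{\eta T}2+C_2\tau\alpha_{t_m}X_m .$$

**Step 3: Iteration.** The exponent in (10) is at most
$$-\mu\sigma+C_2\tau\alpha_{t_m}X_m+\big(\eta T/2-3\eta\sigma/4\big).$$
The last term is at most $-\eta T/4$ for a complete block and at most $\eta T/2$ for a partial one. By monotonicity, $\sum_{j\ge i}\alpha_{t_j}X_j\le2u\alpha_{t_i}$. For $C\ge2C_2$ and $t\in[t_m,t_{m+1}]$, iterating (10) therefore yields
$$\Delta_t\le C_3\Delta_n\Gamma_{n,t}+C_3\sum_{i=0}^me^{-(m-i)\eta T/4}\,\zeta_i\,\Gamma_{t_i,t}.$$
Finally, $\zeta_i^2\le2C_1\tau\alpha_{t_i}(u+\ell_{t_i})$. Summing the geometric series gives (2). ∎

## Appendix B. Proofs in Sections 2 and 3

### B.1 Proof of Proposition 1

In the instance of Section 5.1, the first $n$ transitions contain no sign change with probability $(1-\frac1{2\tau})^n\ge2^{-n/\tau}$. In that case $\Delta_n\ge1$. This probability exceeds $\delta$ whenever $n<\tau\log_2(1/\delta)$, which proves the lower bound.

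For the upper bound, let $D=C'\tau u$ with $C'\ge1$. Then $\ln(1+t/D)\le\Lambda_t\le1+\ln(1+t/D)$. So $\ell_t\le2(1+t/D)$ and $\tau u\alpha_t\ell_t\le2/C'$. For large $C'$, Lemma 12 with $n=0$ and $\eta=(1-\kappa)/2$ gives, with probability at least $1-\delta$,
$$\Delta_t\le eC(1+t/D)^{-\mu}+2eC/\sqrt{C'}\qquad\text{for all }t.$$
Choose $C'$ so that the second term is at most $\varepsilon/2$. The first is at most $\varepsilon/2$ once $t/D$ exceeds a constant independent of $\tau$ and $\delta$. ∎

### B.2 Proof of Theorem 3

Let $\delta_n=2^{-n-2}$. For large $n$ we have $\ln(e/\delta_n)\le n$, so $N_\alpha(\tau,\varepsilon,\delta_n)\le\Phi_A(n)$. We use two instances in which the $Y_t$ are independent uniform signs. Both lie in $\mathcal C(\tau)$.

**Lower bound on $\Lambda$.** Let $H(w,y)=(\kappa+(L-\kappa)y)w$ and $\|w_0\|=1$. Fix $0<a<L-1$ and $b>1-\kappa$, and let $t=\Phi_A(n)$. By independence and symmetry, the event
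$$Y_1=\dots=Y_n=1,\qquad\sum_{s=n}^{t-1}\alpha_sY_{s+1}\ge0$$
has probability at least $2^{-n-1}>\delta_n$. We use $\alpha_s\to0$, $\Lambda_n\to\infty$, and $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$. On this event, for large $n$,
$$\ln\Delta_t\ge a\Lambda_n-b(\Lambda_t-\Lambda_n).$$
The event must intersect $\{\Delta_t\le\varepsilon\}$, so $\Lambda_{\Phi_A(n)}\ge(1+a/b)\Lambda_n$.

Iterate $n_{j+1}=\Phi_A(n_j)$ from a large $n_0$. Then $\sqrt{\ln n_{j+1}}\le\sqrt{\ln n_j}+A/2$. For $n_j\le t<n_{j+1}$, it follows that
$$\ln\Lambda_t\ge j\ln(1+a/b)-O(1),\qquad\sqrt{\ln t}\le jA/2+O(1).$$
Letting $1+a/b\uparrow K$ proves the first inequality.

**Upper bound on $\Lambda$.** Let $H(w,y)=yv$ for a unit vector $v$, and let $w_0=w_*=0$. Then $w_t=x_tv$ for a scalar $x_t$. Let $n$ be large and $t\ge\Phi_A(n)$, so that $\alpha_s\le1$ for $s\ge t$.

With probability $2^{-n}>\delta_n$, the next $n$ samples all equal the sign of $x_t$, taken to be $+1$ if $x_t=0$. In that case $\Delta_{t+n}\ge1-e^{-(\Lambda_{t+n}-\Lambda_t)}$. Hence
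$$\Lambda_{t+n}-\Lambda_t\le\ln\frac1{1-\varepsilon}\qquad\text{for all }t\ge\Phi_A(n).$$
Given a large $t$, take $n=\lfloor te^{-A\sqrt{\ln t}}\rfloor$, so that $\Phi_A(n)\le t$. Covering $[t,2t]$ by $\lceil t/n\rceil$ windows gives $\Lambda_{2t}-\Lambda_t=O(e^{A\sqrt{\ln t}})$. Summing over dyadic intervals gives $\Lambda_t=O(e^{A\sqrt{\ln t}}\ln t)$. ∎

### B.3 Proof of Corollary 6

For the first family, $\Lambda_t\sim C_\alpha t^{1-\nu}/(1-\nu)$. For the second, $\Lambda_t\sim C_\alpha\ln^{1-\omega}(t)/(1-\omega)$.

**Lower bounds.** Take $K'\in(1,K)$ and $p<1-\delta$. By Lemmas 8 and 9, for all large $\tau$, $N_\alpha$ exceeds the largest $t$ with $\Lambda_t\le K'\Lambda_{n(\tau)}$. For the first family, $n(\tau)=\Theta(\tau^{1/\nu})$. For the second, $n(\tau)\ge\tau/B$, so $t=\lceil\tau^q\rceil$ eventually satisfies this inequality whenever $q^{1-\omega}<K'$. Let $K'\uparrow K$.

**Upper bounds.** Fix $K''>K$ and $\xi>0$, and choose $\eta$ as in (5). Let $n=\lceil\tau^{1/\nu+\xi}\rceil$, with $\nu=1$ for the second family. Then $\sup_{t\ge n}\tau\alpha_t\ell_t\to0$. Since $u$ is fixed, (2) and (3) give, with probability at least $1-\delta$,
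$$\Delta_t\le O(e^{-2\eta\Lambda_n})+o(1)\qquad\text{whenever }\Lambda_t\ge K''\Lambda_n.$$
The first such $t$ is $O(n)$ for the first family and $n^{(K'')^{1/(1-\omega)}+o(1)}$ for the second. Let $\xi\downarrow0$ and $K''\downarrow K$. ∎

### B.4 Proof of Theorem 7

**The assumptions.** Write $S_t=(Z_t,X_t)$. The $X_t$ are i.i.d. uniform on $\mathcal X$ and independent of $\{Z_t\}$. The update is
$$w_{t+1}=(I+\alpha_tQ_t)w_t,\qquad Q_t=\rho_tX_t(\gamma X_{t+1}-X_t)^\top,\qquad0\le\rho_t\le4.$$
The chain $Y_{t+1}=(Z_t,X_t,X_{t+1})$ satisfies Assumption 2.1 because $\tau\ge2$. The conditional means $\bar Q_z=\mathbb E[Q_t\mid Z_t=z]$ are
$$\bar Q_1=\frac14\begin{pmatrix}0.346&0.297\\0&-2.03\end{pmatrix},\qquad\bar Q_2=\frac14\begin{pmatrix}-2.03&0\\0.297&0.346\end{pmatrix}.$$
Their average is symmetric, with eigenvalues $-1.387/8$ and $-1.981/8$. Assumptions 2.2 and 2.3 follow for the Euclidean norm.

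**Drift.** The matrix $Q_t+16I$ has nonnegative entries and $\alpha_t\le1/32$, so $w_t$ stays in the open positive quadrant. We use two choices of weight vectors $v(z)$.

- For $v(1)=(8,1)^\top$ and $v(2)=(1,8)^\top$, we have $v(z)^\top\bar Q_z=0.0865\,v(z)^\top$.
- For $v(1)=v(2)=(1,1)^\top$, we have $v(z)^\top\bar Q_z\ge-0.43325\,v(z)^\top$ entrywise.

For either choice, define
$$q_t(w)=\frac{\langle v(Z_t),Q_tw\rangle}{\langle v(Z_t),w\rangle},\qquad\bar q_t(w)=\frac{\langle v(Z_t),\bar Q_{Z_t}w\rangle}{\langle v(Z_t),w\rangle}.$$
On the quadrant, these are uniformly bounded and Lipschitz functions of $w/\|w\|_1$, and $q_t\ge-16$. The direction $w_t/\|w_t\|_1$ moves by $O(\alpha_t)$ in step $t$. With $w_{-1}\doteq w_0$ and $\alpha_{-1}\doteq0$, we obtain
$$\ln\frac{\langle v(Z_t),w_{t+1}\rangle}{\langle v(Z_t),w_t\rangle}=\alpha_t\bar q_t(w_{t-1})+D_t+O(\alpha_t^2+\alpha_{t-1}^2),\tag{11}$$
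where $D_t\doteq\alpha_t(q_t-\bar q_t)(w_{t-1})=O(\alpha_t)$.

**Fluctuations.** Condition on the whole path $\{Z_t\}$. Then $w_{t-1}$ is a function of $X_0,\dots,X_{t-1}$, while $Q_t$ is a function of $(X_t,X_{t+1})$. So the $D_t$ with even indices form a martingale difference sequence, as do those with odd indices.

By Hoeffding's lemma and Ville's inequality, with probability at least $1-p/2$,
$$\Big|\sum_{s<t}D_s\Big|\le C\sum_{s<t}\alpha_s^2+C$$
for all $t$ and both choices of weights. Here and below, $C$ does not depend on $\tau$. Since $\sum_{s<t}\alpha_s^2=o(\Lambda_t)$, the last two terms of (11), summed over $s<t$, have absolute value at most $0.002\Lambda_t+C$.

As in Section 5.1, with probability at least $1-p/2$, the process $Z$ changes at most $n/(p\tau)$ times in its first $n$ steps, for every $n$. For the first choice of weights, each change reduces $\langle v(Z_t),w_t\rangle$ by at most a factor $8$.

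**Conclusion.** On the intersection of these two events, summing (11) for each choice of weights gives, for all $n\le t$,
$$\ln\|w_n\|_1\ge0.0845\,\Lambda_n-\frac{n\ln8}{p\tau}-C,$$
$$\ln\|w_t\|_1-\ln\|w_n\|_1\ge-0.43325\,(\Lambda_t-\Lambda_n)-0.004\,\Lambda_t-C.$$
Thus $V_t=\|w_t\|_1$ satisfies (1) with $a=0.08$ and $b=0.44$. Since $1+a/b=13/11>e^{1/8}$, Lemmas 9 and 10 apply with $A=1$ and any $K'\in(e^{1/8},13/11)$. The theorem follows from $\|w_t\|_2\ge V_t/\sqrt2$. ∎
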